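# The Cost of Continuity in Projection-Based State Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free output feedback LQR replaces the unmeasured state by past or filtered inputs and outputs. For a plant of order $n$ with $m$ inputs and $p$ outputs, this vector has $n(p-1)$ redundant coordinates, which Xie, Ni, Yang and Xu remove by a projection computed from data. This paper asks whether the projection can be continuous in the data and, if not, among how many continuous formulas it must switch. The results are worst-case over all controllable and observable plants with $2\le p\le n$, for exact data, window length $n$ and memoryless rules. Let $r=\min\{m,p\}$.

The least number of redundant coordinates that a single continuous formula must keep is exactly $n(r-1)$, even if it is nonlinear. Thus none can be removed when $p\le m$. If $k<n(r-1)$ are kept and $r\ge3$, the least number of formulas is $n(r-1)/(k+1)$, up to absolute constant factors. If the formulas must be uniformly continuous in the data subspace and uniformly conditioned, the order becomes $n(m+p)/(k+1)$, for every $m$ and every $k<n(p-1)$. Random matrices drawn before any experiment attain this order with a polynomial loss in conditioning. As a by-product, the least dimension of a state-space realization that depends continuously on the plant is $nr$.

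## 1 Introduction

When neither the model nor the state is available, the linear quadratic regulator (LQR) can be learned on a *substitute state* built from inputs and outputs [2]. With several outputs, the substitute state is confined to a proper subspace, and its data matrix is rank-deficient. Xie et al. [1] repair this with a matrix $G$ that supplies coordinates on the subspace. They obtain $G$ by row selection, pivoted QR decomposition or singular value decomposition (SVD), and then run policy iteration (PI) or value iteration (VI).

Every gain and value matrix produced in this way is expressed in the coordinates chosen by $G$, and all three constructions can jump under an arbitrarily small change of the data. For one data set this is harmless. It matters when iterates are reused after the data are refreshed, interpolated between operating points, or shared among similar plants.

It is therefore natural to ask how much redundancy can be removed without jumps, and how much switching is needed to remove the rest. This paper answers the first question exactly. It answers the second up to constant factors, apart from the case described in Remark 4.3.

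### 1.1 Related Works

**(i) Reduction of Substitute States.** Alsalti et al. [3] select independent rows of the input-output history, and [1] treats general projections of both historical and filtered signals. Continuous-time reductions appear in [4, 5, 6]. These works concern one plant at a time.

**(ii) Canonical Forms.** The closest earlier result is Hazewinkel's theorem [7]: minimal realizations can be chosen continuously for all plants if and only if $m=1$ or $p=1$. The classical remedy is to switch among $\binom{n+p-1}{n}$ overlapping forms indexed by row selections [8, 9, 10]. The state bundle and the topology of spaces of systems are studied in [7, 11, 12], and a compactification in [13].

**(iii) Topological Bounds and Random Projections.** Counting continuous pieces by cup products is the method of Schwarz [14], which Smale [15] applied to algorithms. A Borsuk–Ulam bound for encoding a single moving line appears in [16, Proposition 27]. Lists of matrices of which one is injective on any given subspace are known as rank condensers [17]. Covering arguments for random projections of low-dimensional sets are standard [18]. These methods are used below.

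### 1.2 Comparisons and Contributions

All results assume $2\le p\le n$ and concern rules that serve every minimal plant of order $n$. Write $r=\min\{m,p\}$.

**(i)** A continuous projection must keep $n(r-1)$ redundant coordinates, and this many suffice (Theorem 3.1). Continuous encodings of the state and continuous realizations both have least dimension $nr$ (Theorem 3.2).

For $r\ge2$, the theorem of [7] excludes realizations of dimension $n$. The present result excludes every dimension below $nr$ and also covers nonlinear encoders.

**(ii)** With $k$ redundant coordinates kept, $\lfloor n(r-1)/(k+1)\rfloor+1$ continuous formulas suffice. For $r\ge3$, more than $n(r-1)/(9(k+1))$ are necessary (Theorem 4.2).

When $m=p=n$ and $k=0$, this replaces the exponentially many row selections of [8, 9] by the optimal order $n^2$.

**(iii)** For the robust rules of Definition 2.2, the order is $n(m+p)/(k+1)$ for all $m$ and all $k<n(p-1)$ (Theorem 4.5). A list of constant random matrices attains it with polynomial conditioning (Theorem 5.1).

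Unlike the projections in [1, 4], these matrices are fixed in advance, and the data only select one of them.

Section 2 states the problem and the topological tool. Section 3 treats rules that never switch, and Section 4 treats switching. Section 5 studies conditioning and extensions, Section 6 gives examples, and Section 7 concludes.

**Notations.** The symbols $\|\cdot\|$, $\rho(\cdot)$ and $(\cdot)^\dagger$ denote the Euclidean or spectral norm, the spectral radius and the pseudo-inverse. The $j$-th largest singular value is $\sigma_j(\cdot)$. For a subspace $\mathcal U$, put
$$\sigma(G,\mathcal U)=\min\{\|G\xi\|:\xi\in\mathcal U,\ \|\xi\|=1\}.$$
The distance between two subspaces is the distance between their orthogonal projectors. Linear functionals are identified with vectors.

## 2 Problem Formulation and Preliminaries

This section defines projection rules and proves the lemma behind the lower bounds on switching.

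### 2.1 Problem Formulation

The plant is
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The following assumption is in force throughout.

**Assumption 2.1.** The pair $(A,B)$ is controllable, the pair $(A,C)$ is observable, and $2\le p\le n$. As in [1], $C$ need not have full rank.

Let $\mathcal O=\mathcal O(A,C)$ be the $n$-step observability matrix, $\mathcal R=[B,AB,\dots,A^{n-1}B]$, and $\mathcal H=\mathcal O\mathcal R$. Let $\mathcal T$ be the block Toeplitz matrix that maps $n$ inputs to the $n$ zero-state outputs.

The substitute state $\xi_t$ stacks the last $n$ inputs and the last $n$ outputs, so it has $n_\xi=(m+p)n$ coordinates. By [1, Subsection 3.1], it determines $x_t$ linearly and ranges over
$$\mathcal V=\operatorname{im}\mathcal M,\qquad \mathcal M=\begin{bmatrix}I_{mn}&0\\ \mathcal T&\mathcal O\end{bmatrix},\qquad n_v:=\dim\mathcal V=mn+n.\tag{2}$$
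Under persistent excitation, the data matrix $\Xi_0=[\xi_0,\dots,\xi_{T-1}]$ has image $\mathcal V$. Hence $\Pi=\Xi_0\Xi_0^\dagger$ is the orthogonal projector onto $\mathcal V$.

A *plant* $\Sigma$ is a similarity class of triples satisfying Assumption 2.1. The set $\mathscr P$ of plants is metrized by the first $2n$ Markov parameters. Minimal realizations can be chosen continuously near each plant, so every continuous similarity-invariant function of $(A,B,C)$ is continuous on $\mathscr P$.

Let $\mathscr V$ be the closure of $\{\mathcal V(\Sigma):\Sigma\in\mathscr P\}$ in the Grassmannian. It is compact. It contains the subspace (2) of every observable triple, since such a triple is a limit of minimal ones.

**Definition 2.2 (Projection Rule).** A *rule with $s$ modes and $k$ spare rows* consists of arbitrary sets $\mathscr P_1,\dots,\mathscr P_s$ covering $\mathscr P$ and continuous maps
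$$G_i:\mathscr P_i\to\mathbb R^{(n_v+k)\times n_\xi}\quad\text{with}\quad\sigma(G_i(\Sigma),\mathcal V(\Sigma))>0.$$
The rule is *robust* if these numbers have a positive infimum and each $G_i$ is a uniformly continuous function of $\Pi(\Sigma)$.

The projection of [1] corresponds to $k=0$. Its additional requirement $\operatorname{im}G^\top=\mathcal V$ is met by $G=G_i\Pi$, which yields the same projected data as $G_i$. Keeping all coordinates corresponds to $k=n(p-1)$.

**Problem 2.3.** Determine the least number of modes $s_{\rm con}(k)$ of a rule with $k$ spare rows, and the least number $s_{\rm rob}(k)$ for a robust rule.

**Remark 2.4.** Defining rules on plants rather than on data loses nothing. A rule that reads data becomes a rule on $\mathscr P$ once an exciting input is fixed and the plant starts at rest. Conversely, with $Y_0=[y_0,\dots,y_{T-1}]$, every trajectory obeys $y_t=Y_0\Xi_0^\dagger\xi_t$. Since $\Xi_0$ has constant rank, the Markov parameters are continuous in the data.

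For robustness, note that $\Pi$ is itself a perfectly conditioned data matrix whose columns are short experiments. A robust rule is one whose sensitivity on such data is controlled uniformly over the plants.

### 2.2 Characteristic Classes

A real vector bundle $\mathcal E$ over a manifold $X$ has Stiefel–Whitney classes $w_j(\mathcal E)\in H^j(X;\mathbb Z_2)$ and Pontryagin classes $\wp_j(\mathcal E)\in H^{4j}(X;\mathbb Q)$. The following facts are standard [19].

- **(C1)** The total classes $w=\sum_jw_j$ and $\wp=\sum_j\wp_j$ commute with pullback, are multiplicative under direct sums, and equal $1$ for trivial bundles. Moreover, $w_j=0$ if $j>\operatorname{rank}\mathcal E$, and $\wp_j=0$ if $2j>\operatorname{rank}\mathcal E$.
- **(C2)** The tautological line over $\mathbb{RP}^q$ has $w=1+a$, where $H^*(\mathbb{RP}^q;\mathbb Z_2)=\mathbb Z_2[a]/(a^{q+1})$. The tautological line over $\mathbb{CP}^q$, viewed as a real plane bundle, has $\wp=1+b^2$, where $H^*(\mathbb{CP}^q;\mathbb Q)=\mathbb Q[b]/(b^{q+1})$.
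- **(C3)** Let $\mathcal E$ have rank $d$. A nowhere vanishing section forces $w_d=0$. If $X$ is a closed $d$-manifold and some smooth section has exactly one zero, which is transverse, then $w_d\ne0$.

**Lemma 2.5.** Let $X$ be a closed manifold and $\mathcal V$ a rank-$n_v$ subbundle of $X\times\mathbb R^{n_\xi}$. Suppose $X$ is covered by sets $X_1,\dots,X_s$, each carrying a continuous map $G_i:X_i\to\mathbb R^{(n_v+k)\times n_\xi}$ with $G_i(x)$ injective on $\mathcal V_x$. Then:

(a) every product of $s$ classes $w_j(\mathcal V^\perp)$ with indices $j>k$ is zero;

(b) every product of $s$ classes $\wp_j(\mathcal V^\perp)$ with indices $j>k/2$ is zero.

*Proof.* We first make the sets open, by a device familiar from Lusternik–Schnirelmann theory. For each $x\in X_i$, choose $\gamma_x,\delta_x>0$ such that

- $\|G_i(x')-G_i(x)\|\le\gamma_x$ for all $x'\in X_i$ within $2\delta_x$ of $x$;
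- $\sigma(G_i(x),\mathcal V_{x'})>\gamma_x$ for all $x'\in X$ within $\delta_x$ of $x$.

Let $U_i$ be the union of the open balls with centers $x$ and radii $\delta_x$. Take a locally finite partition of unity $\{\phi_x\}$ subordinate to these balls, and put $\tilde G_i=\sum_x\phi_xG_i(x)$.

At a point $x'\in U_i$, let $x$ be the active center of largest radius. All active centers lie within $2\delta_x$ of $x$, so $\|\tilde G_i(x')-G_i(x)\|\le\gamma_x$. Thus $\tilde G_i(x')$ is injective on $\mathcal V_{x'}$.

Over $U_i$, the bundle $\tilde G_i\mathcal V$ has an orthogonal complement $\mathcal N_i$ of rank $k$. By (C1), $w(\mathcal V^\perp)=w(\mathcal V)^{-1}=w(\mathcal N_i)$ on $U_i$, and likewise for $\wp$. The $i$-th factor of the product therefore vanishes on $U_i$ and lifts to $H^*(X,U_i)$. The product lifts to $H^*(X,\bigcup_iU_i)=0$. ∎

A rule supplies the hypothesis of Lemma 2.5 along every continuous map $X\to\mathscr P$. A robust rule supplies it along every continuous map $X\to\mathscr V$. Indeed, each $G_i$ extends continuously to the closure of its domain in $\mathscr V$, the lower bound on $\sigma$ persists, and these closures cover $\mathscr V$.

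## 3 Projection Without Switching

This section determines what a single continuous formula can achieve.

### 3.1 Linear Projections

**Theorem 3.1.** Under Assumption 2.1:

(a) $s_{\rm con}(k)=1$ if and only if $k\ge n(r-1)$;

(b) $s_{\rm rob}(k)=1$ if and only if $k\ge n(p-1)$.

*Proof.* The identity matrix is a robust rule with $n(p-1)$ spare rows. If $m<p$, the matrix $G=\operatorname{diag}(I_{mn},\mathcal H^\top)$ has $n(m-1)$ spare rows. A vector of $\mathcal V\cap\ker G$ has the form $(0,\mathcal Ox)$ with $\mathcal R^\top\mathcal O^\top\mathcal Ox=0$, so it is zero. Adding zero rows proves sufficiency.

For necessity, fix distinct $\lambda_1,\dots,\lambda_n\in(0,1)$ and put $\ell_j=(1,\lambda_j,\dots,\lambda_j^{n-1})^\top$. A point of $X=(\mathbb{RP}^{r-1})^n$ is a tuple of lines $L_j\subset\mathbb R^r$. Assign to it the transfer matrix
$$\sum_{j=1}^n\frac{P_j}{z-\lambda_j},\tag{3}$$
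where $P_j$ is the orthogonal projector onto $L_j$, padded with zeros to size $p\times m$. The residues have rank one, so this defines a continuous map $X\to\mathscr P$.

Put $\mathcal L=L_1\oplus\dots\oplus L_n$. The map
$$(u,c_1,\dots,c_n)\mapsto\Big(u,\ \mathcal Tu+\sum_j\ell_j\otimes c_j\Big)\tag{4}$$
is a bundle isomorphism from $\mathbb R^{mn}\oplus\mathcal L$ to $\mathcal V$. Consequently,
$$w(\mathcal V^\perp)=\prod_{j=1}^n(1+a_j)^{-1}=\prod_{j=1}^n(1+a_j+\dots+a_j^{r-1}).\tag{5}$$
Its component of degree $n(r-1)$ is $\prod_ja_j^{r-1}\ne0$. Lemma 2.5 with $s=1$ gives $k\ge n(r-1)$.

For (b), let the lines range over $\mathbb R^p$. Take $A=\operatorname{diag}(\lambda_j)$ and $B=0$, and let the $j$-th column of $C$ span $L_j$. These observable triples define a continuous map $(\mathbb{RP}^{p-1})^n\to\mathscr V$. The same computation applies with $p$ in place of $r$. ∎

### 3.2 Nonlinear Encoders and Realizations

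One might hope to do better with a nonlinear map, or by retaining only the current state. Call a continuous map
$$\phi:\{(\Sigma,\xi):\Sigma\in\mathscr P,\ \xi\in\mathcal V(\Sigma)\}\to\mathbb R^d$$
an *encoder*. No regularity is required of its decoder.

**Theorem 3.2.** Under Assumption 2.1, the least possible dimension $d$ is:

(a) $mn+nr$ for an encoder that is injective on each $\mathcal V(\Sigma)$;

(b) $nr$ for an encoder such that, for each plant, $\phi(\Sigma,\xi_t)$ determines $x_t$;

(c) $nr$ for a continuous assignment of a $d$-state realization, not necessarily minimal, to every plant.

*Proof.* We claim that a continuous map $\psi:\mathbb R^h\oplus\mathcal L\to\mathbb R^d$ that is injective on each fiber requires $d\ge h+nr$.

The projectivization of $\mathbb R^h\oplus\mathcal L$ is a closed manifold of dimension $h+nr-1$. The inclusions $L_j\subset\mathbb R^r$ map it to $\mathbb{RP}^{h+nr-1}$. This map is a diffeomorphism over the points whose $n$ blocks in $\mathbb R^r$ are all nonzero, so it has degree one modulo two. Hence the class $\omega=w_1$ of the tautological line satisfies $\omega^{h+nr-1}\ne0$.

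On unit vectors, $\psi(v)-\psi(-v)$ is odd and never zero. It defines a nowhere vanishing section of $d$ copies of the tautological line. By (C3), $\omega^d=0$, which proves the claim.

Now restrict to the family (3). For (a), compose $\phi$ with (4) and take $h=mn$. For (b), set $u=0$ in (4) and take $h=0$. Distinct free responses end in distinct states because $A$ is invertible.

For (c), let $\tilde{\mathcal O}$ and $\tilde{\mathcal R}$ be the $n$-step matrices of the assigned realization. Since $\tilde{\mathcal O}\tilde{\mathcal R}=\mathcal H$, the continuous matrix $\tilde{\mathcal R}\mathcal H^\dagger$ is injective on $\operatorname{im}\mathcal H\cong\mathcal L$. The claim applies with $h=0$.

The value in (a) is attained in Theorem 3.1. For the others, put $J=\mathcal O$ if $p\le m$ and $J=\mathcal H^\top\mathcal O$ otherwise. This matrix has $nr$ rows and full column rank. The encoder $\xi_t\mapsto Jx_t$ and the realization $(JAJ^\dagger,JB,CJ^\dagger)$ are similarity-invariant, and hence continuous. ∎

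## 4 Projection With Switching

This section quantifies the exchange between modes and spare rows. The constructions rest on a dimension count.

**Lemma 4.1.** Let $\mathscr S$ be a semialgebraic set of $d$-dimensional subspaces of $\mathbb R^N$, with $\dim\mathscr S<s(k+1)$. For almost all $\Gamma_1,\dots,\Gamma_s\in\mathbb R^{(d+k)\times N}$, every member of $\mathscr S$ is mapped injectively by some $\Gamma_i$.

*Proof.* The matrices that are not injective on a given subspace form a set of codimension $k+1$. The tuples $(\mathcal U,\Gamma_1,\dots,\Gamma_s)$ for which all $s$ matrices fail on $\mathcal U\in\mathscr S$ therefore form a semialgebraic set of dimension less than $s(d+k)N$. Its projection to the matrices has measure zero. ∎

### 4.1 Continuous Rules

**Theorem 4.2.** Under Assumption 2.1, for every $k\ge0$,
$$\frac{\lfloor n/2\rfloor\,\lfloor (r-1)/2\rfloor}{\lfloor k/2\rfloor+1}<s_{\rm con}(k)\le\Big\lfloor\frac{n(r-1)}{k+1}\Big\rfloor+1.\tag{6}$$
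In particular, $s_{\rm con}(k)>n(r-1)/(9(k+1))$ when $r\ge3$. The left inequality also holds for $s_{\rm rob}(k)$ with $p$ in place of $r$.

*Proof.* *Upper bound.* We first serve nilpotent systems, and then reach the others by exponential weighting.

Let $A_\chi$ be the companion matrix of a monic polynomial $\chi$ of degree $n$, with its coefficients in the last row. Let $\mathscr S_\chi$ be the set of $n$-dimensional subspaces of $\mathbb R^{pn}$ that are invariant under $A_\chi\otimes I_p$. If $\chi$ is the characteristic polynomial of $A$, then $\mathcal OA=(A_\chi\otimes I_p)\mathcal O$, so $\operatorname{im}\mathcal O\in\mathscr S_\chi$.

For $\chi=z^n$, every member of $\mathscr S_\chi$ has the form $\operatorname{im}\mathcal O(A,C)$ with $A$ nilpotent. To see this, take $A$ to be the restricted block shift and $C$ the first block. Nilpotent matrices form a set of dimension $n^2-n$. Similarity acts freely on observable pairs and preserves $\operatorname{im}\mathcal O$. Therefore
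$$\dim\mathscr S_{z^n}\le(n^2-n)+pn-n^2=n(p-1).$$

By Lemma 4.1, some list of $\lfloor n(p-1)/(k+1)\rfloor+1$ matrices $\Gamma_i\in\mathbb R^{(n+k)\times pn}$ serves $\mathscr S_{z^n}$. There is $\rho_0>0$ such that the same list serves $\mathscr S_\chi$ whenever all roots of $\chi$ have modulus at most $\rho_0$. Otherwise, compactness of the Grassmannian would give a limiting member of $\mathscr S_{z^n}$ on which all the matrices fail.

Put $\tau=\rho_0/(1+\rho(A))$ and $D_\tau=\operatorname{diag}(1,\tau,\dots,\tau^{n-1})$. Since $(D_\tau\otimes I_p)\mathcal O(A,C)=\mathcal O(\tau A,C)$, one of the continuous matrices
$$G_i=\operatorname{diag}\big(I_{mn},\ \Gamma_i(D_\tau\otimes I_p)\big)\tag{7}$$
is injective on $\mathcal V$. This settles the case $p\le m$.

If $m<p$, construct the list with $m$ in place of $p$ and use
$$G_i=\operatorname{diag}\big(I_{mn},\ \Gamma_i(D_\tau\otimes I_m)\mathcal H^\top\big).\tag{8}$$
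This works because $\mathcal H^\top$ maps $\operatorname{im}\mathcal O$ isomorphically onto $\operatorname{im}\mathcal O(A^\top,B^\top)$.

*Lower bound.* High powers of the classes in (5) vanish modulo two. We therefore use complex poles, which give rational classes.

Put $h=\lfloor n/2\rfloor$ and $q=\lfloor(r-1)/2\rfloor$. Fix distinct $\lambda_1,\dots,\lambda_h$ in the open upper half of the unit disk, and define $\ell_j$ as before. To a tuple of complex lines $(L_j)\in X=(\mathbb{CP}^{2q})^h$, assign
$$\sum_{j=1}^h\Big(\frac{P_j}{z-\lambda_j}+\frac{\overline{P_j}}{z-\overline{\lambda_j}}\Big),$$
where $P_j$ is the padded Hermitian projector onto $L_j$. If $n$ is odd, add one fixed real stable mode. This defines a continuous map $X\to\mathscr P$.

The map $(c_j)\mapsto\sum_j\operatorname{Re}(\ell_j\otimes c_j)$ identifies $\bigoplus_jL_j$ with $\operatorname{im}\mathcal O$, up to a fixed line when $n$ is odd. By (C1) and (C2),
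$$\wp(\mathcal V^\perp)=\prod_{j=1}^h(1+b_j^2)^{-1}.$$
Thus $(-1)^l\wp_l(\mathcal V^\perp)$ is the sum of all monomials of degree $l$ in $b_1^2,\dots,b_h^2$. Its $s$-th power contains every monomial of degree $sl$ with a positive coefficient. The only relations are $(b_j^2)^{q+1}=0$, so this power is nonzero whenever $sl\le hq$. Lemma 2.5(b) with $l=\lfloor k/2\rfloor+1$ gives (6).

For $r\ge3$ we have $h\ge n/3$ and $q\ge(r-1)/3$, which gives the factor $9$. For robust rules, take $B=0$ and $q=\lfloor(p-1)/2\rfloor$, as in Theorem 3.1(b). ∎

**Remark 4.3.** For $r=2$, the order of $s_{\rm con}(k)$ is not determined here. In that case the classes (5) are elementary symmetric functions of variables with square zero. The product $w_1w_2w_4\cdots w_{2^{l-1}}$ is an odd multiple of $w_{2^l-1}$, and is nonzero when $2^l-1\le n$. Hence
$$\lfloor\log_2(n+1)\rfloor+1\le s_{\rm con}(0)\le n+1.$$
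The next subsection has no such exception.

### 4.2 Robust Rules

A robust rule must also serve the limits of plants with large gains. These limits carry a second obstruction, which grows with the number of inputs.

We use Hironaka's elimination of indeterminacy [20] in the following form. A rational map from a smooth real projective variety to a Grassmannian becomes a morphism after finitely many blow-ups with smooth centers. The blow-ups leave unchanged the open set where the map was already a morphism.

**Lemma 4.4.** Let $\nu_1,\dots,\nu_p\ge0$ be integers with sum $n$, and let $1\le f\le p$. Suppose that
$$\nu:=\min_{j\le f}\nu_j\ge1,\qquad d:=\sum_{j\le f}(n-\nu_j)>k.$$
Then $s_{\rm rob}(k)>m\nu/(n-\nu)$.

*Proof.* Let $s\ge1$ satisfy $s(n-\nu)\le m\nu$. We construct a family in $\mathscr V$ with $w_d(\mathcal V^\perp)^s\ne0$. Lemma 2.5 then excludes robust rules with $s$ modes.

*Step 1: the systems.* Index the samples of a window by $0,\dots,n-1$. For $j\le f$, $a\in\mathbb R$ and $\beta=(\beta_0,\dots,\beta_{\nu-1})\in\mathbb R^{m\nu}$, define the functionals
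$$\varphi_{j,t}(a,\beta):\ \xi\mapsto a\,y^j_{t+\nu_j}-\sum_{\tau=0}^{\nu-1}\beta_\tau^\top u_{t+\tau},\qquad 0\le t<n-\nu_j.$$
Given $\beta^1,\dots,\beta^f$, consider the finite impulse response system
$$y^j_{t+\nu_j}=\sum_{\tau=0}^{\nu-1}(\beta^j_\tau)^\top u_{t+\tau}\quad(j\le f),\qquad y^j_{t+\nu_j}=0\quad(j>f).$$
Shift registers of lengths $\nu_j$ give it an observable realization of order $n$. Its equations impose $\sum_{j\le p}(n-\nu_j)=n(p-1)$ independent conditions on a window. Hence
$$\mathcal V^\perp=\mathcal E\oplus\mathcal E_0,\tag{9}$$
where $\mathcal E$ has the $d$ functionals $\varphi_{j,t}(1,\beta^j)$ as a basis. The subspace $\mathcal E_0$ is fixed and involves only the outputs $j>f$.

*Step 2: test vectors.* For $i=1,\dots,s$, define a window $\xi^i$ with zero outputs as follows. Its $l$-th input channel equals one at time $l\nu-1-(i-1)(n-\nu)$, if that time is in the window, and is zero otherwise.

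Then $-\varphi_{j,t}(a,\beta)(\xi^i)$ is the $l$-th entry of $\beta_\tau$, where $(l,\tau)$ is determined by
$$l\nu-1-\tau=(i-1)(n-\nu)+t.$$
As $(i,t)$ varies, the right side takes distinct values in $\{0,\dots,m\nu-1\}$. For each $j$, the test vectors therefore read $s(n-\nu_j)$ distinct entries of $\beta$. Restrict $\beta^j$ to the coordinate subspace $W_j$ spanned by these entries. The product $W=\prod_{j\le f}W_j$ has dimension $sd$.

*Step 3: compactification.* Regard $W$ as the chart $a_1=\dots=a_f=1$ of $\prod_j\mathbb P(\mathbb R\oplus W_j)$. Eliminate the indeterminacy of the rational map $\mathcal E$ and take real points. This gives a closed $sd$-manifold $X$ that maps to this product, contains $W$ as a dense open set, and carries an extension of the bundle $\mathcal E$. By density, (9) defines a continuous map $X\to\mathscr V$.

Evaluation at $\xi^1,\dots,\xi^s$ is a smooth section of the sum of $s$ copies of the dual of $\mathcal E$. Suppose it vanishes at a point lying over $([a_j:\beta^j])_j$. By continuity, the fiber of $\mathcal E$ there contains every $\varphi_{j,t}(a_j,\beta^j)$. Step 2 then forces $\beta^j=0$ for all $j$.

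The only zero of the section is thus the origin of $W$. On $W$, in the frame $\varphi_{j,t}(1,\beta^j)$, the section is a linear isomorphism, so this zero is transverse. By (C3),
$$w_d(\mathcal V^\perp)^s=w_d(\mathcal E)^s=w_{sd}(\mathcal E^{\oplus s})\ne0.\qquad∎$$

**Theorem 4.5.** Under Assumption 2.1, for $0\le k<n(p-1)$,
$$\frac{n(m+p)}{24(k+1)}<s_{\rm rob}(k)\le\Big\lfloor\frac{n(m+p)}{k+1}\Big\rfloor+1.\tag{10}$$
Almost every list of constant matrices with the length on the right gives a robust rule. Moreover, $s_{\rm rob}(0)>m(n-1)$.

*Proof.* Minimal triples have $n^2+n(m+p)$ parameters, and $\mathcal V$ is constant on their $n^2$-dimensional similarity orbits. Closure preserves semialgebraic dimension, so $\dim\mathscr V\le n(m+p)$.

Apply Lemma 4.1 to $\mathscr V$. The continuous function $\max_i\sigma(\Gamma_i,\cdot)$ is positive on this compact set and so has a positive minimum. Assigning each plant to a maximizing index gives a robust rule.

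For the lower bound, we first show that
$$s_{\rm rob}(k)>\frac{mn}{8(k+1)}.\tag{11}$$
If $k+1\le n/2$, apply Lemma 4.4 with $f=1$, $\nu_1=n-k-1$ and $\nu_2=k+1$. It yields $s_{\rm rob}(k)>m(n-k-1)/(k+1)$, which gives both (11) and the assertion for $k=0$.

If $k+1>n/2$, take $f=\lceil(k+1)/n\rceil+1$. Then $f\le p\le n$ and $f\le4(k+1)/n$. Split $n$ as evenly as possible among $\nu_1,\dots,\nu_f$. We get $d=(f-1)n>k$ and $\nu=\lfloor n/f\rfloor\ge n/(2f)$. Thus $s_{\rm rob}(k)>m/(2f)$, and (11) follows.

For $p=2$, we have $m+p\le3m$, so (11) implies (10). For $p\ge3$, Theorem 4.2 and $\lfloor(p-1)/2\rfloor\ge p/4$ give $12(k+1)s_{\rm rob}(k)>np$. Together with (11), this gives $20(k+1)s_{\rm rob}(k)>n(m+p)$. ∎

The constant $1$ in the upper bound cannot be lowered in general. Indeed, $s_{\rm rob}(0)/(n(m+p))\to1$ as $n\to\infty$ and $p/m\to0$.

### 4.3 Why Not Select Rows?

Consider row selections with $k=0$ that retain all input rows. Such a selection works exactly when its $n$ rows of $\mathcal O$ are independent.

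It is classical [8, 9] that one can always take the first $\nu_j$ samples of output $j$, for some $\nu_j\ge0$ with sum $n$. All $\binom{n+p-1}{n}$ tuples $(\nu_j)$ are needed. To see this, take $A$ diagonal with distinct eigenvalues, and let output $j$ be the sum of its own group of $\nu_j$ modes. A valid selection must then contain exactly $\nu_j$ samples of that output.

Row selection of this kind thus needs exactly $\binom{n+p-1}{n}$ patterns, whereas (7) uses $n(p-1)+1$ formulas. If a bound on $\rho(A)$ is known, $\tau$ can be fixed, and the matrices (7) are constant as well.

## 5 Conditioning Analysis and Further Discussions

This section makes the robust construction quantitative and describes the scope of the results.

### 5.1 Conditioning Analysis

Compactness gives no explicit bound on $\sigma$ in Theorem 4.5. A slightly longer list provides one.

**Algorithm 1: Projection from a Fixed List**

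1. **Preparation.** Choose $\kappa>0$ and $0\le k<n(p-1)$. Draw $s=\lceil(1+\kappa)n_\xi/(k+1)\rceil$ matrices $G_i\in\mathbb R^{(n_v+k)\times n_\xi}$ with independent standard Gaussian entries.
2. **Data collection.** Form $\Xi_0$ and its one-step shift $\Xi_1$ from persistently exciting data.
3. **Selection.** Choose $i$ to maximize $\sigma(G_i,\operatorname{im}\Xi_0)/\|G_i\|$, and put $G=G_i/\|G_i\|$.
4. **Output.** Return $V_0=G\Xi_0$ and $V_1=G\Xi_1$.

For $k=0$, the matrix $G\Pi$ is a projection in the sense of [1]. The PI and VI algorithms of that paper therefore apply to $V_0$ and $V_1$ under their original hypotheses.

**Theorem 5.1.** With probability at least $1-(s+1)4^{-n_\xi}$, Algorithm 1 satisfies
$$\sigma_{n_v}(V_0)\ \ge\ \frac{k+1}{24\,n_\xi}\,(7n_\xi)^{-5/\kappa}\,\sigma_{n_v}(\Xi_0)\tag{12}$$
simultaneously for all plants satisfying Assumption 2.1 and all data with $\operatorname{im}\Xi_0=\mathcal V$.

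*Proof.* Write $N=n_\xi$. We use three known estimates.

- Any $L\ge N$ polynomials of degree at most $\Delta$ in $N$ variables realize at most $(22\Delta L/N)^N$ sign patterns in $\{-,0,+\}^L$ [21].
- A $(d+k)\times d$ Gaussian matrix with $d\ge2$ has least singular value at most $t$ with probability at most $(3t\sqrt{d+k}/(k+1))^{k+1}$ [22, Proposition A.3].
- An $a\times b$ Gaussian matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $\exp(-t^2/2)$ [23].

*Step 1: a net.* Use the independent rows of $\mathcal O$ from Subsection 4.3 as state coordinates. This puts each plant into one of at most $2^N$ forms. In each form, every entry of $(A,B,C)$ is $0$, $1$ or one of $N$ free parameters.

The entries of $\mathcal M$ have degree at most $n$ in these parameters. Hence the entries of $\Pi=\mathcal M(\mathcal M^\top\mathcal M)^{-1}\mathcal M^\top$ are ratios of polynomials of degree at most $2nn_v\le N^2$, with positive denominator.

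For $0<\epsilon\le1$, compare every entry of $\Pi$ with every multiple of $\epsilon/N$ in $[-1,1]$. This involves at most $3N^3/\epsilon$ polynomials. Two projectors with the same sign pattern are within $\epsilon$ of each other. Thus the subspaces $\mathcal V(\Sigma)$ have an $\epsilon$-net of size at most $(132N^4/\epsilon)^N$.

*Step 2: a union bound.* Put
$$\theta=(7N)^{-5/\kappa},\qquad t=\frac{\theta(k+1)}{3\sqrt N},\qquad\epsilon=\frac{\theta}{30N}.$$
At a fixed net point $\mathcal U$, the probability that $\sigma(G_i,\mathcal U)\le t$ for all $i$ is at most $\theta^{s(k+1)}\le\theta^{(1+\kappa)N}$. The probability that this occurs anywhere in the net is at most $(3960N^5\theta^\kappa)^N\le4^{-N}$. Outside a further event of probability $s\exp(-2N)\le s4^{-N}$, all the matrices satisfy $\|G_i\|\le4\sqrt N$.

*Step 3: all plants.* Given $\mathcal V$, choose a net point $\mathcal U$ within $\epsilon$ and an index $i$ with $\sigma(G_i,\mathcal U)>t$. Since $t\le\sqrt N$ and $\epsilon\le t/(10\sqrt N)$,
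$$\sigma(G_i,\mathcal V)\ge t(1-\epsilon)-4\sqrt N\,\epsilon\ge t/2.$$
The selected matrix therefore has $\sigma(G,\mathcal V)\ge t/(8\sqrt N)$, which gives (12). ∎

The SVD projection achieves the factor $1$ in (12). With $\kappa=1$, Algorithm 1 uses the optimal order of modes and loses a polynomial factor. With $\kappa=5\log_2(7n_\xi)$, it uses logarithmically more modes and loses at most $48n_\xi/(k+1)$.

### 5.2 Further Discussions

**(i) Observer-based substitute states.** Consider the filtered vector $\eta_t$ of [1, Subsection 3.2], with the error replica chosen there as $A_\epsilon=A_s$ and $\eta_0^\epsilon=b_s$. The replica is the filtered version of an extra input, namely an impulse at time $-1$ that enters the plant through the column $x_0$.

A functional annihilates all filtered zero-state trajectories of this enlarged plant exactly when its coefficients form a polynomial relation between inputs and outputs. This condition does not involve the filter poles. Up to a permutation, the span of the vectors $\eta_t$ is therefore contained in $\mathcal V(A,[B,x_0],C)$. The two spaces are equal because both have dimension $mn+2n$ [1].

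Taking $x_0=0$ leaves $\mathcal V^\perp$ unchanged, so all lower bounds on modes and spare rows carry over. The rules of Theorems 3.1 and 4.2 carry over by retaining the $n$ replica coordinates. The constructions of Theorems 4.5 and 5.1 apply with $m+1$ in place of $m$.

**(ii) The jumps cannot be small.** The proof of Lemma 2.5 uses continuity only through the inequality
$$\limsup_{x'\to x}\|G_i(x')-G_i(x)\|<\sigma(G_i(x),\mathcal V_x).$$
Hence any assignment of injective projections with $k<n(r-1)$ jumps somewhere by at least $\sigma(G,\mathcal V)$. For the QR and SVD projections with $r\ge2$, the jump is at least $1$, whatever sign or ordering convention is used.

**(iii) Scope.** The results do not affect the correctness of [1] for a given data set. Near one plant, a constant matrix suffices. Along one continuous path of plants, a rule with memory can carry its coordinates along. The lower bounds for $s_{\rm con}$ already hold on compact families of stable plants, whereas Lemma 4.4 uses unbounded gains.

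## 6 Examples

This section illustrates the obstruction and the size of the bounds.

**Example 6.1 (A Loop of Plants).** Let $n=m=p=2$ and
$$A=\begin{bmatrix}1/2&0\\0&1/4\end{bmatrix},\qquad C=B^\top=\begin{bmatrix}\cos\vartheta&1\\ \sin\vartheta&0\end{bmatrix},\qquad0\le\vartheta\le\pi.$$
The endpoints represent the same plant, so a continuous rule with $k=0$ assigns them the same $G$. Their matrices $\mathcal M$ differ in the sign of exactly one column. Hence $\det(G\mathcal M)$ vanishes somewhere on the loop. This is the orientation obstruction behind [7], and it excludes six rows. Rotating both modes independently, as in Theorem 3.1, also excludes seven, so all eight coordinates must stay.

**Example 6.2 (Mode Counts).** The table evaluates the proved bounds for the historical substitute state. The first line has the dimensions of the circuit example in [1].

| $(n,m,p)$ | $n_\xi$ | $n_v$ | Rows needed without switching | $s_{\rm con}(0)$ | $s_{\rm rob}(0)$ | Row patterns |
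|---|---|---|---|---|---|---|
| $(4,2,2)$ | 16 | 12 | 16 | 3 to 5 | 7 to 17 | 5 |
| $(10,1,10)$ | 110 | 20 | 20 | 1 | 21 to 111 | 92,378 |
| $(10,10,10)$ | 200 | 110 | 200 | 21 to 91 | 91 to 201 | 92,378 |

In the first line, the five row patterns serve all plants but cannot form a robust rule. In the second, one continuous formula removes all redundancy, yet a robust rule needs at least 21 modes.

## 7 Conclusion

The redundant coordinates of a substitute state can be removed for each plant separately, but a continuous memoryless rule for all plants must keep $n(\min\{m,p\}-1)$ of them. Removing more requires switching. The number of modes is inversely proportional to $k+1$, up to constant factors, for robust rules in all dimensions considered and for continuous rules when $\min\{m,p\}\ge3$. A fixed random list attains the robust order with polynomial conditioning. The order of $s_{\rm con}(k)$ for $\min\{m,p\}=2$, and a deterministic construction of a short well-conditioned list, remain open.

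## References

[1] J. Xie, Y.-H. Ni, Y. Yang, B. Xu, "An efficient data-driven framework for linear quadratic output feedback control," arXiv:2508.20748, 2025.

[2] F. L. Lewis, K. G. Vamvoudakis, "Reinforcement learning for partially observable dynamic processes: Adaptive dynamic programming using measured output data," *IEEE Trans. Syst. Man Cybern. B* 41, 2011.

[3] M. Alsalti, V. G. Lopez, M. A. Müller, "Notes on data-driven output-feedback control of linear MIMO systems," *IEEE Trans. Autom. Control* 70, 2025.

[4] H. Gao, A. Bosso, L. Wang, D. Saussié, B. Yi, "Input-output data-driven stabilization of continuous-time linear MIMO systems," arXiv:2511.06524, 2025.

[5] J. Xie, Y.-H. Ni, Y. Yang, B. Xu, "Data-enabled policy and value iteration for continuous-time linear quadratic output feedback control," arXiv:2603.14386, 2026.

[6] Q. Chen, M. Liu, L. Wang, Z. Lin, M. Fu, "Reinforcement learning-based output feedback LQR for continuous-time MIMO systems," arXiv:2608.11750, 2026.

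[7] M. Hazewinkel, "Moduli and canonical forms for linear dynamical systems II: The topological case," *Math. Systems Theory* 10, 1977.

[8] K. Glover, J. C. Willems, "Parametrizations of linear dynamical systems: Canonical forms and identifiability," *IEEE Trans. Autom. Control* 19, 1974.

[9] M. Hazewinkel, R. E. Kalman, "On invariants, canonical forms and moduli for linear, constant, finite dimensional, dynamical systems," in *Mathematical Systems Theory*, Springer, 1976.

[10] A. J. M. van Overbeek, L. Ljung, "On-line structure selection for multivariable state-space models," *Automatica* 18, 1982.

[11] C. I. Byrnes, N. E. Hurt, "On the moduli of linear dynamical systems," *Adv. Math. Suppl. Stud.* 4, 1979.

[12] U. Helmke, "Topology of the moduli space for reachable linear dynamical systems: The complex case," *Math. Systems Theory* 19, 1986.

[13] M. S. Ravi, J. Rosenthal, "A smooth compactification of the space of transfer functions with fixed McMillan degree," *Acta Appl. Math.* 34, 1994.

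[14] A. S. Schwarz, "The genus of a fiber space," *Amer. Math. Soc. Transl.* 55, 1966.

[15] S. Smale, "On the topology of algorithms, I," *J. Complexity* 3, 1987.

[16] R. Jenkinson Alvarez, "Prediction is not a sufficient memory state," arXiv:2610.13881, 2026.

[17] M. A. Forbes, V. Guruswami, "Dimension expanders via rank condensers," *Proc. APPROX/RANDOM*, 2015.

[18] R. G. Baraniuk, M. B. Wakin, "Random projections of smooth manifolds," *Found. Comput. Math.* 9, 2009.

[19] J. W. Milnor, J. D. Stasheff, *Characteristic Classes*, Princeton University Press, 1974.

[20] H. Hironaka, "Resolution of singularities of an algebraic variety over a field of characteristic zero," *Ann. of Math.* 79, 1964.

[21] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.* 133, 1968; in the form given by P. W. Goldberg and M. R. Jerrum, *Machine Learning* 18, 1995.

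[22] N. Halko, P.-G. Martinsson, J. A. Tropp, "Finding structure with randomness," *SIAM Review* 53, 2011.

[23] K. R. Davidson, S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
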